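\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\e}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Matching the Unweighted Guarantee for\\ Weighted Matroid $k$-Parity via Block Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding a maximum-weight set in the intersection of $k$ matroids and, more generally, weighted Matroid $k$-Parity, with matroids given by independence oracles. Our main result is a deterministic polynomial-time $(\frac k2+\e)$-approximation for every fixed $k\ge4$. This is exactly the guarantee that Lee, Sviridenko, and Vondr\'ak (2010) proved for unit weights. Singer and Thiery (2026) reached it up to an additive $o(k)$ and asked what happens for small $k$, where the best ratio for matroid intersection has remained $k-1$. For $k=3$ we lower the ratio from $2$ to $1.53$. For monotone submodular objectives we lose only an additive $1$.

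We obtain these results by determining, for every $k\ge2$ and $p\ge1$, the limiting locality gap of bounded-size local search on the $p$-th powers of the weights. It is the same for arbitrary matroids as for $k$-Dimensional Matching. The main tool is a new exchange theorem for matroids whose elements are grouped into blocks of arbitrary sizes.
\end{abstract}

\tableofcontents

\section{Introduction}

Many packing problems ask for a valuable set that is independent in $k$ matroids at once. With a linear objective, the problem is solvable exactly for $k\le2$ \cite{Sch03} and is NP-hard from $k=3$ on. The greedy algorithm has ratio $k$ for linear objectives and $k+1$ for monotone submodular ones \cite{FNW78}. Lee, Sviridenko, and Vondr\'ak improved these ratios to $k-1+\e$ and $k+\e$ by local search \cite{LSV10}. For unit weights they proved the much better ratio $\frac k2+\e$, even for the more general Matroid $k$-Parity problem \cite{LSV13}. Whether weights are really harder has been the driving question since then.

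For large $k$ the picture has recently changed. Singer and Thiery \cite{ST25} gave the first constant-factor improvement over greedy, and Feldman and Ward \cite{FW26} sharpened it and extended it to submodular objectives. Singer and Thiery \cite{ST26} then obtained $\frac k2+O(\sqrt{k\log k})$ by an ordered local search. Most recently, Hajiaghayi and Mittal \cite{HM26} showed that the optimal ratio for linear objectives is $(\frac14+o(1))k$, and gave an approximation scheme for $k=2$.

These advances leave the basic cases $k=3,4,5$ of matroid intersection where they were. For three matroids the best published ratio is still $2$ \cite{LSV10,LOSZ20}. Matching the unweighted guarantee for small $k$, and improving the ratio for three matroids, are both posed as open problems in \cite{ST26}. We solve the second problem, and we solve the first for every $k\ge4$.

\begin{theorem}\label{thm:linear}
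For every fixed $k\ge4$ and $\e>0$, weighted Matroid $k$-Parity has a deterministic polynomial-time $(\frac k2+\e)$-approximation algorithm. For $k=3$ it has a deterministic polynomial-time $1.53$-approximation algorithm.
\end{theorem}

\begin{theorem}\label{thm:submodular}
For monotone submodular objectives, the same holds with ratios $\frac k2+1+\e$ and $2.53$, respectively.
\end{theorem}

Both theorems apply to $k$-Matroid Intersection. Table~\ref{tab} compares them with the best published ratios that we know for this special case.

\begin{table}[h]
\centering
\begin{tabular}{c|c|cc|cc}
 & unit weights & \multicolumn{2}{c|}{linear} & \multicolumn{2}{c}{monotone submodular}\\
$k$ & \cite{LSV13} & \cite{LSV10} & Theorem~\ref{thm:linear} & \cite{LSV10} & Theorem~\ref{thm:submodular}\\ \hline
3 & 1.5 & 2 & \textbf{1.53} & 3 & \textbf{2.53}\\
4 & 2 & 3 & \textbf{2} & 4 & \textbf{3}\\
5 & 2.5 & 4 & \textbf{2.5} & 5 & \textbf{3.5}
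\end{tabular}
\caption{Approximation ratios for $k$-Matroid Intersection, omitting additive terms $\e$.}\label{tab}
\end{table}

Our algorithm is local search on the potential $\sum_e w_e^p$. Berman \cite{Ber00} introduced this method, with $p=2$, for $k$-Set Packing. Its behavior with larger swaps has been studied closely in that setting \cite{Neu24,TW23,Thi23,WYY26}. Such analyses rely on a fixed conflict graph between two solutions. They extend to $k$-exchange systems \cite{FNSW11,War12}, but general matroids provide no such graph. We show that this makes no difference to the guarantee. For $k\ge2$ and $p\ge1$, define
\begin{equation}\label{eq:rho}
\rho(k,p)\triangleq\max\Big\{k^{1-1/p},\ \max_{d\in\{2,\dots,k\}}\frac{k\,(d-1)^{1/p}}{d}\Big\}.
\end{equation}

\begin{theorem}[Locality gap]\label{thm:gap}
For all $k\ge2$, $p\ge1$ and $\e>0$ there is an integer $t$ with the following property. Let $A$ and $O$ be feasible solutions of a Matroid $k$-Parity instance with weights $w\ge0$. Suppose that
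\[
\sum_{o\in S}w_o^p\le\sum_{a\in N}w_a^p
\]
whenever $S\subseteq O\setminus A$, $N\subseteq A\setminus O$, $|S|+|N|\le t$, and $(A\setminus N)\cup S$ is feasible. Then
\[
w(O\setminus A)\le(\rho(k,p)+\e)\,w(A\setminus O).
\]
For no $t$ can $\rho(k,p)+\e$ be replaced by a number below $\rho(k,p)$, even for $k$-Dimensional Matching.
\end{theorem}

We have $\rho(k,2)=\frac k2$ for $k\ge4$. For $k=3$ the best exponent is $p=\log_36$, which gives $\rho=2^{1/p}\approx1.5296$. The value $\rho(2,1)=1$ recovers the existence of an approximation scheme for weighted matroid parity \cite{HM26}. The value $\rho(k,1)=k-1$ extends the bound of Arkin and Hassin \cite{AH98} from set packing to Matroid $k$-Parity.

The results have three limitations. For $k=3$ we fall short of the unweighted ratio $\frac32$, and Theorem~\ref{thm:gap} shows that no exponent reaches it. For sufficiently large $k$, the ratio of \cite{HM26} is better than Theorem~\ref{thm:linear}. Finally, our bound on $t$ is computable but of tower type in $k$ and $1/\e$.

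\subsection{Overview of our Approach}

In \cite{ST26}, the algorithm sweeps a threshold through the weights. Our algorithm is a plain local search, and a sweep takes place only in the analysis. We raise a \emph{level} $\mu$ from zero. At level $\mu$, we perform small swaps toward the optimum $O$ that lose exactly $\mu$ in potential, and we contract the edges that they insert. The unused vertices of a deleted edge remain available to later swaps at a price of about $\mu$. Eventually all of $O$ is inserted. The prices then form a certificate from which an elementary inequality yields $\rho(k,p)$. They play the role of the residuals in the set packing analysis of Wang, Yu, and Yu \cite{WYY26}, who compute them by a recursion on the conflict graph.

\subsection{Techniques}

The sweep works only if contracting a swap never creates a cheaper one. With a conflict graph this is easy to arrange, because a large swap splits into connected components that are feasible separately. In a matroid, a swap may become feasible only after an unbounded number of other swaps have been contracted. We need two ideas to deal with this.

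\paragraph{Replacing connectivity.}
The conflict graph may be missing, but its Euler characteristic $\chi$, the number of nodes minus the number of arcs, is determined by the sizes of the edges involved. A connected graph has $\chi\le1$. We prove that in every matroid, every exchange that respects a partition into blocks decomposes fractionally into such exchanges with $\chi\le1$ (Theorem~\ref{thm:block}). When all blocks on one side are singletons, this is a fractional form of the Greene--Magnanti theorem \cite{GM75}. For blocks of size two, it is closely related to the aggregation theorem for jump systems of Kobayashi, Murota, and Tanaka \cite{KMT07}, on which the approximation scheme of \cite{HM26} is based. Oki and Schwarcz \cite{OS25} give other generalizations of multiple exchange. We do not know of an earlier statement for arbitrary blocks on both sides in general matroids.

\paragraph{Keeping swaps small.}
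A piece with $\chi\le1$ can still be large, and local optimality says nothing about large swaps. Within a level, we therefore contract swaps in order of size. We then apply the exchange theorem twice, once from each of the two bases. Together, the two applications show that a small violation after any number of contractions implies a violation of bounded size before them (Lemma~\ref{lem:step}).

\paragraph{Submodular objectives.}
We use incremental values with respect to an ordering of the solution, following Ward \cite{War12} (see also \cite{FW26,ST26}). They reduce Theorem~\ref{thm:submodular} to Theorem~\ref{thm:gap}.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:alg} states the algorithm. Section~\ref{sec:block} proves the exchange theorem. Section~\ref{sec:sweep} constructs the sweep, and Section~\ref{sec:approx} derives the guarantees from it. Section~\ref{sec:tight} gives the matching examples. The appendix proves one scalar inequality.

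\section{Preliminaries}\label{sec:prelim}

\paragraph{Matroid $k$-Parity.}
We are given a matroid $M$ on a set of \emph{vertices}, through an independence oracle, and a family $E$ of $n$ pairwise disjoint nonempty vertex sets, called \emph{edges}. Each edge has at most $k$ vertices. For $S\subseteq E$, let $v(S)$ be the union of its edges. We call $S$ \emph{feasible} if $v(S)$ is independent. The goal is a feasible $S$ that maximizes $f(S)$. The problems $k$-Matroid Intersection, $k$-Set Packing and $k$-Dimensional Matching are special cases \cite{LSV13}.

A \emph{swap} for a feasible $A$ is a pair $(S,N)$ with $S\subseteq E\setminus A$ and $N\subseteq A$ such that $(A\setminus N)\cup S$ is feasible. Its \emph{size} is $|S|+|N|$.

\paragraph{Set functions.}
The objective $f\colon2^E\to\mathbb Q_{\ge0}$ is monotone and submodular, and is given by a value oracle. We write $f(e\mid S)\triangleq f(S+e)-f(S)$. It is \emph{linear} if $f(S)=w(S)\triangleq\sum_{e\in S}w_e$. We use the same summation convention for other vectors.

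\paragraph{Matroid facts.}
Besides augmentation and minors, we use two standard facts \cite{Sch03}. First, the \emph{nullity} $|Y|-\operatorname{rank}(Y)$ is a supermodular function of $Y$. Second, for any bases $B,B'$ there is a bijection $\pi\colon B\setminus B'\to B'\setminus B$ such that every $B-v+\pi(v)$ is a base (Brualdi \cite{Bru69}).

\section{Main Algorithm}\label{sec:alg}

Discard all edges that are infeasible on their own, and let $f_{\max}\triangleq\max_ef(e\mid\emptyset)$. If $f_{\max}=0$, the empty solution is optimal. Otherwise let $\delta\triangleq\e f_{\max}/n$. The algorithm keeps its solution $A$ as an ordered list. Its potential is
\[
\Pi(A)\triangleq\sum_{a\in A}\Big\lfloor\big(w_A(a)/\delta\big)^p\Big\rfloor,
\qquad\text{where } w_A(a)\triangleq f\big(a\mid\{a'\in A: a'\text{ precedes }a\}\big).
\]
For linear $f$ we have $w_A(a)=w_a$, and the order plays no role.

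\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Algorithm 1:} \textsc{Power Local Search}$(p,t,\e)$
\begin{enumerate}
\item Let $A$ be the empty list.
\item While there are a swap $(S,N)$ of size at most $t$ and an ordering of $S$ such that deleting $N$ and appending $S$ increases $\Pi(A)$, apply this change.
\item Return $A$.
\end{enumerate}}}
\end{center}

\begin{proposition}\label{prop:time}
For fixed $t$ and fixed rational $p$ and $\e$, Algorithm~1 runs in polynomial time.
\end{proposition}

\begin{proof}
By submodularity $w_A(a)\le f_{\max}$, so $\Pi$ is an integer between $0$ and $n(n/\e)^p$. It increases in every iteration. Each iteration examines $n^{O(t)}$ candidates, and for rational $p$ the floors can be computed exactly by binary search.
\end{proof}

\section{Building Matroid Exchanges}\label{sec:block}

Let $B$ be a base of a matroid. A set $T$ is an \emph{exchange for $B$} if $B\sd T$ is a base. Exactly half of the elements of an exchange lie in $B$.

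Let $\cP$ be a finite family of pairwise disjoint sets, called \emph{blocks}. Blocks are labelled, and several of them may be empty. A subfamily $\cQ\subseteq\cP$ is \emph{admissible for $B$} if its union is an exchange for $B$. Define
\[
\chi(\cQ)\triangleq|\cQ|-\tfrac12\Big|\bigcup\cQ\Big|=\sum_{h\in\cQ}\Big(1-\frac{|h|}2\Big).
\]
This is a linear function of the incidence vector $\one_\cQ$, and it is an integer when $\cQ$ is admissible.

\begin{theorem}[Block exchange]\label{thm:block}
If $\cP$ is admissible for $B$, then $\one_\cP=\sum_i\lambda_i\one_{\cQ_i}$, where each $\lambda_i>0$ and each $\cQ_i\subseteq\cP$ is nonempty, is admissible for $B$, and has $\chi(\cQ_i)\le1$.
\end{theorem}

We call the $\cQ_i$ the \emph{parts} of a \emph{decomposition} of $\cP$.

\begin{proof}
An empty block is a valid part by itself, so assume that no block is empty. We use induction on $\sum_{h\in\cP}(|h|-1)$, for all matroids and bases at once. If all blocks are singletons, Brualdi's bijection splits $\cP$ into admissible pairs, and each pair has $\chi=1$.

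Suppose that $\cP$ has no decomposition. By Farkas' lemma there is $g\in\mathbb R^\cP$ with $g(\cP)>0$ and $g(\cQ)\le0$ for all admissible $\cQ$ with $\chi(\cQ)\le1$. Replace $\cP$ by an inclusion-minimal admissible subfamily of positive $g$-value. This does not increase the induction parameter. The new $\cP$ has $\chi(\cP)\ge2$ and still has no decomposition, so it contains a block $h$ with $|h|\ge2$. After subtracting $g(\cP)/|\cP|$ from each coordinate of $g$, we have
\begin{equation}\label{eq:strict}
g(\cP)=0,\qquad g(\cQ)<0\ \text{ for every admissible }\cQ\text{ with }\emptyset\ne\cQ\subsetneq\cP.
\end{equation}

Split $h$ into nonempty blocks $h_1,h_2$, and divide $g_h$ between them arbitrarily. The resulting family $\cP'$ has $\chi(\cP')\ge3$, and the induction hypothesis applies to all its subfamilies. A subfamily of $\cP'$ that contains both or neither of $h_1,h_2$ corresponds to a subfamily of $\cP$, so \eqref{eq:strict} applies to it.

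Take a decomposition of $\cP'$. Its parts are proper subfamilies, since $\chi(\cP')>1$, and one of them has nonnegative $g$-value. By \eqref{eq:strict}, that part contains exactly one of $h_1,h_2$, say $h_1$. Among all admissible subfamilies that contain $h_1$ but not $h_2$, let $\cQ$ maximize $g$. We show that both $\cQ$ and $\bar\cQ\triangleq\cP'\setminus\cQ$ have $\chi\le1$. This contradicts $\chi(\cP')\ge3$.

Decompose $\cQ$. The parts containing $h_1$ have coefficients summing to $1$, and each has value at most $g(\cQ)$. Any other part has negative value by \eqref{eq:strict}. Since the weighted sum of all values is $g(\cQ)$, there is no other part. By linearity, $\chi(\cQ)\le1$.

Next let $B'\triangleq B\sd\bigcup\cP$. A subfamily $\cD$ is admissible for $B'$ if and only if $\cP'\setminus\cD$ is admissible for $B$. Moreover, $g(\cD)=-g(\cP'\setminus\cD)$. Decompose $\bar\cQ$ with respect to $B'$. The parts $\cD$ containing $h_2$ have coefficients summing to $1$, and each has $g(\cD)\ge-g(\cQ)=g(\bar\cQ)$ by the choice of $\cQ$. For any other part $\cD$, the family $\cP'\setminus\cD$ is proper and contains both $h_1$ and $h_2$, so $g(\cD)>0$ by \eqref{eq:strict}. Again there is no such part, and $\chi(\bar\cQ)\le1$.
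\end{proof}

\section{Sweeping through the Optimal Solution}\label{sec:sweep}

In this section $k\ge2$ and $W\ge1$ are fixed integers. The objects defined here are used only in the analysis.

\subsection{States and Moves}

\begin{definition}[State]
A \emph{state at level} $\mu\in\mathbb Z_{\ge0}$ consists of the following data.
\begin{enumerate}
\item A matroid whose ground set is the disjoint union of two bases $B$ and $B'$.
\item A partition $O$ of $B'$ into nonempty edges, and a family $A$ of disjoint, possibly empty, edges contained in $B$. Every edge has at most $k$ vertices.
\item Integer \emph{potentials} $\varphi_o\in[0,W]$ for $o\in O$ and $\varphi_a\in[1,W]$ for $a\in A$.
\item A set $F\subseteq B\setminus v(A)$ of \emph{frozen} vertices, and integer \emph{prices} $c_v$ for $v\in B$. A frozen vertex has $0\le c_v\le\mu$, and every other vertex of $B$ has $c_v=\mu$.
\end{enumerate}
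\end{definition}

\begin{definition}[Move]
A \emph{move} is a triple $Z=(S,N,X)$ with $S\subseteq O$, $N\subseteq A$ and $X\subseteq B$, such that $(B\setminus X)\cup v(S)$ is a base and $N$ contains every edge of $A$ that meets $X$. Its \emph{size}, \emph{characteristic} and \emph{value} are
\begin{align*}
|Z|&\triangleq|S|+|N|,\\
\chi(Z)&\triangleq|S|+|N|-|X\setminus F|,\\
\Phi(Z)&\triangleq\sum_{o\in S}(\varphi_o+\mu)-\sum_{a\in N}(\varphi_a-\mu)-c(X).
\end{align*}
A \emph{submove} of $Z$ is a move contained in $Z$ componentwise. The move $Z$ is \emph{tight} if $\Phi(Z)=0$ and every submove has value at most $0$.
\end{definition}

We write $S_Z,N_Z,X_Z$ for the components of $Z$. Size, characteristic and value are integer-valued linear functions of the incidence vector of a move. Also $|X|=|v(S)|\le k|Z|$. The identity
\[
\Phi(Z)=\varphi(S)-\varphi(N)-c(X\cap F)+\mu\,\chi(Z)
\]
explains the level: it is a bonus paid for each unit of characteristic. Note that $(\emptyset,\{a\},\emptyset)$ is a move of size $1$ and value $\mu-\varphi_a$.

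The next lemma contains our two uses of Theorem~\ref{thm:block}.

\begin{lemma}\label{lem:moves}
Let $Z=(S,N,X)$ be a move.
\begin{enumerate}
\item[(a)] The incidence vector of $Z$ is a nonnegative combination of incidence vectors of submoves of characteristic at most $1$.
\item[(b)] If some submove has value larger than $\Phi(Z)$, then there is such a submove with characteristic at least $\chi(Z)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Partition the exchange $X\cup v(S)$ into blocks: the edges $o\in S$, the sets $a\cap X$ for $a\in N$, and a singleton for each vertex of $X\setminus v(A)$. An admissible subfamily $\cQ$ defines a submove $Z'=(S',N',X')$. The union of $\cQ$ has $2|X'|$ elements, and no vertex of $v(A)$ is frozen. Hence
\[
\chi(\cQ)=|S'|+|N'|-|X'\cap v(A)|\ge\chi(Z').
\]
Now apply Theorem~\ref{thm:block}.

(b) Let $D$ be a submove with $\Phi(D)>\Phi(Z)$. The set $(X\setminus X_D)\cup v(S\setminus S_D)$ is an exchange for the base $(B\setminus X)\cup v(S)$. Partition it into blocks: the edges $o\in S\setminus S_D$, the sets $a\cap X$ for $a\in N\setminus N_D$, and singletons for the remaining vertices of $X\setminus X_D$.

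For an admissible subfamily $\cQ$, let $Z-\cQ$ be obtained from $Z$ by removing the edges and vertices that $\cQ$ represents. This is a submove of $Z$. Let $m$ be the number of removed edges, and let $m'$ be the number of removed vertices that lie in blocks of the form $a\cap X$. These vertices are not frozen, so
\[
\chi(Z)-\chi(Z-\cQ)\le m-m'=\chi(\cQ).
\]
The quantity $\Phi(Z-\cQ)-\Phi(Z)$ is linear in $\one_\cQ$ and is positive for the whole family. It is therefore positive for some part $\cQ$ of a decomposition, and $Z-\cQ$ is the required submove.
\end{proof}

\subsection{Two Operations on States}

To \emph{perform} a move $U=(S,N,X)$, contract $v(S)$, delete $X$, and remove $S$ from $O$ and $N$ from $A$. Each remaining vertex keeps its price and its frozen status. The result is a state at the same level, with bases $B\setminus X$ and $B'\setminus v(S)$. We call it the \emph{residual state}.

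If $Z$ is a move of the residual state, then the componentwise union $U+Z$ is a move of the original state. Size, characteristic and value are additive under this operation. Performing $U$ and then $Z$ is the same as performing $U+Z$.

To \emph{raise the level}, increase $\mu$ and the price of every unfrozen vertex of $B$ by one, and then freeze all of $B\setminus v(A)$. The set of moves does not change. The new value of a move $Z$ is $\Phi(Z)+\chi(Z)$, with both terms evaluated in the old state.

\begin{definition}[Stability]
Let $\ell,t\ge1$. A state is \emph{$(\ell,t)$-stable} if
\begin{enumerate}
\item[(S1)] every move of size at most $t$ has value at most $0$, and
\item[(S2)] no move of value $0$ and characteristic $1$ has size less than $\ell$.
\end{enumerate}
\end{definition}

Condition (S2) is vacuous for $\ell=1$, since only the empty move has size $0$. In every stable state, (S1) gives $\varphi_a\ge\mu$ for all $a\in A$.

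\begin{lemma}\label{lem:raise}
Raising the level of an $(r+1,r)$-stable state gives a $(1,r)$-stable state.
\end{lemma}

\begin{proof}
Take a move of size at most $r$ and decompose it in the old state by Lemma~\ref{lem:moves}(a). Every submove in the decomposition has $\Phi\le0$ and $\chi\le1$. If it has $\chi=1$, then $\Phi\le-1$ by (S2) and integrality. So $\Phi+\chi\le0$ holds for each of these submoves, and hence for the move itself.
\end{proof}

\subsection{Contraction Preserves Stability}

The following lemma is the core of the analysis. The bound $t$ in it does not depend on the size of the tight move that is performed.

\begin{lemma}\label{lem:step}
Let $r\ge\ell\ge1$, and set
\[
K\triangleq(k+1)r^2+1,\qquad C\triangleq(k+1)r(W+\mu),\qquad t\triangleq KC+r.
\]
Every $(\ell,t)$-stable state at level $\mu$ has a tight move, possibly empty, whose residual state is $(\ell+1,r)$-stable.
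\end{lemma}

\begin{proof}
Perform moves of value $0$, characteristic $1$ and size exactly $\ell$ for as long as the current state has one. Call them $Z_1,\dots,Z_m$, and let $U_i\triangleq Z_1+\dots+Z_i$, a move of the original state. For any move $D$, define
\[
\eta(D)\triangleq|D|-\ell\,\chi(D).
\]
Then $\Phi(U_i)=\eta(U_i)=0$ for all $i$.

\begin{claim}
Suppose that $U=U_i$ is tight, and let $Z$ be a move of size at most $r$ in its residual state. Then every submove $D$ of $U+Z$ satisfies $K\Phi(D)\le\eta(D)$.
\end{claim}

We first show that every submove $D$ of $U+Z$ has $\Phi(D)\le C$. Let $S_0\triangleq S_D\cap S_U$ and $X_0\triangleq X_D\cap X_U$. Then $|S_D\setminus S_0|\le r$ and $|X_D\setminus X_0|\le kr$. The set $(B\setminus X_D)\cup v(S_0)$ is independent. By augmenting $B\setminus X_0$ from it, we can add all but at most $kr$ vertices of $v(S_0)$. So there is $S'\subseteq S_0$ with $|S_0\setminus S'|\le kr$ such that $(B\setminus X_0)\cup v(S')$ is independent. Complete this set from $B$ to a base $(B\setminus X')\cup v(S')$, where $X'\subseteq X_0$.

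Now $D'\triangleq(S',N_D\cap N_U,X')$ is a submove of $U$, so $\Phi(D')\le0$. In passing from $D$ to $D'$ we drop at most $(k+1)r$ edges of $O$, and each lowers the value by at most $W+\mu$. Dropping edges of $A$ or vertices of $B$ does not lower the value, because $\varphi_a\ge\mu$ and $c_v\ge0$. Thus $\Phi(D)\le C$.

Suppose now that some submove $D$ of $U+Z$ has $K\Phi(D)>\eta(D)$. By Lemma~\ref{lem:moves}(a) we may assume $\chi(D)\le1$. Then
\[
0\le|D|<K\Phi(D)+\ell\,\chi(D)\le K\Phi(D)+\ell.
\]
As $K>\ell$, this excludes $\Phi(D)\le-1$. If $\Phi(D)=0$, it forces $\chi(D)=1$ and $|D|<\ell$, contrary to (S2). If $\Phi(D)\ge1$, it gives $|D|<KC+\ell\le t$, contrary to (S1). This proves the claim.

\medskip
We next show by induction that every $U_i$ is tight. The empty move $U_0$ is tight. Suppose that $U_i$ is tight and that $U_{i+1}$ has a submove of positive value. By Lemma~\ref{lem:moves}(b), $U_{i+1}$ has a submove $D$ with $\Phi(D)\ge1$ and $\chi(D)\ge\chi(U_{i+1})-1$. Since $|D|\le|U_{i+1}|$, we get
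\[
\eta(D)\le\eta(U_{i+1})+\ell=\ell<K\Phi(D).
\]
This contradicts the claim for $Z=Z_{i+1}$.

Finally, let $Z$ be a move of size at most $r$ in the residual state of $U_m$. The claim, applied to $D=U_m+Z$, gives
\[
K\Phi(Z)\le\eta(Z)\le r+\ell kr<K.
\]
Hence $\Phi(Z)\le0$, which is (S1). If moreover $\Phi(Z)=0$ and $\chi(Z)=1$, the first inequality gives $|Z|\ge\ell$. The case $|Z|=\ell$ is excluded by our stopping rule. As $\ell\le r$, condition (S2) holds for $\ell+1$.
\end{proof}

\begin{proposition}\label{prop:sweep}
There is an integer $t=t(k,W)$ such that every $(1,t)$-stable state at level $0$ can be turned into a state with $A=O=\emptyset$ by performing tight moves and raising the level.
\end{proposition}

\begin{proof}
Fix $\mu$ and $r\ge1$. Let $r_{r+1}\triangleq r$. For $\ell=r,\dots,1$, let $r_\ell\ge r_{\ell+1}$ be the bound $t$ of Lemma~\ref{lem:step} for the parameters $\ell$ and $r_{\ell+1}$. By that lemma, $r$ tight moves turn a $(1,r_1)$-stable state at level $\mu$ into an $(r+1,r)$-stable state. By Lemma~\ref{lem:raise}, raising the level then gives a $(1,r)$-stable state at level $\mu+1$.

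Let $L\triangleq k(W+1)+1$. Apply this construction backwards from level $L$, starting with $r=1$. We obtain $t$ such that every $(1,t)$-stable state at level $0$ can be brought to level $L$ through states that are all $(1,1)$-stable.

On arrival at level $W+1$ we have $A=\emptyset$, since $\mu\le\varphi_a\le W$ for $a\in A$. From then on, every vertex of $B$ is frozen at a price of at most $W+1$. If an edge $o\in O$ remained at level $L$, completing it from $B$ to a base would give a move $(\{o\},\emptyset,X)$ with $|X|\le k$. Its value would be at least $L-k(W+1)>0$, contrary to stability.
\end{proof}

\section{Approximation Guarantee of Algorithm 1}\label{sec:approx}

Fix $p\ge1$, and write $\rho\triangleq\rho(k,p)$ and $\gamma\triangleq\rho/k$. Note that $1\le\rho\le k$. The definition \eqref{eq:rho} enters the upper bound through the following inequality, which is proved in Appendix~\ref{app:scalar}.

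\begin{lemma}\label{lem:scalar}
Let $x,\mu\ge0$, $0\le j\le k-1$ and $c_1,\dots,c_j\in[0,\mu]$. Then
\[
\Big(x+\sum_{i=1}^jc_i\Big)^{1/p}\le\gamma\Big((kx+\mu)^{1/p}+\sum_{i=1}^jc_i^{1/p}\Big).
\]
\end{lemma}

\subsection{Contribution of a Tight Move}

\begin{lemma}\label{lem:account}
Every tight move $(S,N,X)$ at level $\mu$ satisfies
\[
\sum_{o\in S}\varphi_o^{1/p}\le\gamma\sum_{v\in X}c_v^{1/p}+\rho\sum_{a\in N}\big(\varphi_a^{1/p}-\mu^{1/p}\big).
\]
\end{lemma}

\begin{proof}
We distribute the vertices of $X$ among the edges of $S$ and then apply Lemma~\ref{lem:scalar} to each edge.

\emph{Ordering the vertices.} List $N$ as $a_1,\dots,a_q$ by nondecreasing potential. Let $b_i\triangleq\varphi_{a_i}-\mu$, which is nonnegative by tightness. Order $X$ by first listing $X\setminus v(A)$ by nondecreasing price, then $a_1\cap X$, then $a_2\cap X$, and so on. Prices are nondecreasing in this order. For $0\le i\le q$, let $Y_i$ be the suffix $\bigcup_{j>i}(a_j\cap X)$.

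For $S'\subseteq S$, start from the independent set $(B\setminus X)\cup v(S')$ and greedily add the vertices of $X$ from last to first. Let $X(S')$ be the set of rejected vertices. Then $(B\setminus X(S'))\cup v(S')$ is a base. A vertex is rejected exactly when it is spanned by $B\setminus X$, $v(S')$ and the later vertices of $X$. So $X(S')$ grows with $S'$, from $X(\emptyset)=\emptyset$ to $X(S)=X$. For every suffix $Y$ of $X$,
\[
|X(S')\cap Y|=\nu_Y(S'),\qquad\text{where $\nu_Y(S')$ is the nullity of }(B\setminus X)\cup Y\cup v(S').
\]
Each function $\nu_Y$ is supermodular.

\emph{Ordering the edges.} Let $S_{-1}\triangleq\emptyset$. For $i=0,\dots,q$, let $S_i$ be a maximal subset of $S$ that contains $S_{i-1}$ and has $\nu_{Y_i}(S_i)=0$. Since $Y_q=\emptyset$, we have $S_q=S$. Order $S$ so that every $S_i$ is a prefix, and let $P_o$ be the set of edges that precede $o$. Define
\[
X_o\triangleq X(P_o+o)\setminus X(P_o),\qquad x_o\triangleq\varphi_o+\mu-c(X_o).
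\]
The sets $X_o$ partition $X$, and $1\le|X_o|=|o|\le k$. We prove three properties.

\smallskip
(i) \emph{We have $x_o\ge0$ for all $o\in S$.} For every suffix $Y$, supermodularity gives
\[
|X_o\cap Y|=\nu_Y(P_o+o)-\nu_Y(P_o)\le\nu_Y(S)-\nu_Y(S-o)=|(X\setminus X(S-o))\cap Y|.
\]
The price vector is a nonnegative combination of indicator vectors of suffixes, so $c(X_o)\le c(X\setminus X(S-o))$. The submove $(S-o,N,X(S-o))$ has value $c(X\setminus X(S-o))-(\varphi_o+\mu)$. This is at most $0$ by tightness, and (i) follows.

\smallskip
(ii) \emph{We have $x(S_i)\le b_1+\dots+b_i$ for $0\le i\le q$.} The set $X(S_i)$ avoids $Y_i$, so $(S_i,\{a_1,\dots,a_i\},X(S_i))$ is a submove. Its value is $x(S_i)-(b_1+\dots+b_i)$. In particular, $x_o=0$ for $o\in S_0$.

\smallskip
(iii) \emph{If $i\ge1$ and $o\in S_i\setminus S_{i-1}$, then $X_o$ meets $a_i$.} Since $S_{i-1}\subseteq P_o$, supermodularity and the maximality of $S_{i-1}$ give
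\[
|X_o\cap Y_{i-1}|\ge\nu_{Y_{i-1}}(S_{i-1}+o)-\nu_{Y_{i-1}}(S_{i-1})\ge1.
\]
On the other hand, $X_o\subseteq X(S_i)$ avoids $Y_i$. This proves (iii), which implies $|S_i\setminus S_{i-1}|\le k$.

\smallskip
\emph{Summing.} Let $\psi(y)\triangleq(y+\mu)^{1/p}-\mu^{1/p}$. This function is concave and increasing, and $\psi(0)=0$. We claim that every $o\in S$ satisfies
\begin{equation}\label{eq:peredge}
\varphi_o^{1/p}\le\gamma\sum_{v\in X_o}c_v^{1/p}+\gamma\,\psi(kx_o).
\end{equation}
Let $u$ be a vertex of largest price in $X_o$. If $o\notin S_0$, then $c_u=\mu$ by (iii). So $\varphi_o=x_o+c(X_o-u)$, and \eqref{eq:peredge} is Lemma~\ref{lem:scalar}. If $o\in S_0$, then $x_o=0$ and $\varphi_o=c(X_o)-\mu\le c(X_o-u)$. In this case we apply Lemma~\ref{lem:scalar} with $x=0$ and with $c_u$ in place of $\mu$.

For $i\ge1$, let $y_i\triangleq x(S_i\setminus S_{i-1})$. Pad this sum with zeros to exactly $k$ terms. Jensen's inequality then gives
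\[
\sum_{o\in S_i\setminus S_{i-1}}\psi(kx_o)\le k\,\psi(y_i).
\]
By concavity, $\psi(y_i)\le\psi(b_i)+\psi'(b_i)(y_i-b_i)$. The slopes $\psi'(b_i)=\varphi_{a_i}^{1/p-1}/p$ are positive and nonincreasing in $i$. By (ii), all prefix sums of the numbers $y_i-b_i$ are nonpositive. Summation by parts therefore gives $\sum_i\psi(y_i)\le\sum_i\psi(b_i)$. Adding up \eqref{eq:peredge} and using $\gamma k=\rho$ completes the proof.
\end{proof}

\subsection{Bounded Weights}

\begin{proposition}\label{prop:bounded}
For every $W_0$ there is an integer $t$, depending only on $k$, $p$ and $W_0$, with the following property. Let $A$ and $O$ be disjoint feasible families with weights in $[0,W_0]$. If $\sum_{o\in S}w_o^p\le\sum_{a\in N}w_a^p$ for every swap $(S,N)$ for $A$ of size at most $t$ with $S\subseteq O$, then
\[
w(O)\le\rho\,w(A)+2\rho|A|+|O|.
\]
\end{proposition}

\begin{proof}
Let $W\triangleq\lfloor W_0^p\rfloor+1$, and take $t=t(k,W)$ from Proposition~\ref{prop:sweep}. Set $\varphi_o\triangleq\lfloor w_o^p\rfloor$ for $o\in O$ and $\varphi_a\triangleq\lfloor w_a^p\rfloor+1$ for $a\in A$.

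We first build a state. Add $|v(O)|$ new coloops to the matroid, and let $I$ be the independent set that consists of them and $v(A)$. Augmenting $v(O)$ from $I$ gives $B\subseteq I$ with $|B|=|v(O)|$ such that $(I\setminus B)\cup v(O)$ is independent. Contract $I\setminus B$, restrict to $B\cup v(O)$, and truncate to rank $|B|$. Now $B$ and $B'\triangleq v(O)$ are disjoint bases. Replace each $a\in A$ by $a\cap B$, freeze the new vertices that lie in $B$, and set the level and all prices to $0$.

A move $(S,N,X)$ of this state has value $\varphi(S)-\varphi(N)$. It yields a swap $(S,N)$ in the original instance, because $v(A\setminus N)\cup v(S)$ is contained in the independent set $(I\setminus X)\cup v(S)$. So the state is $(1,t)$-stable, and we may apply Proposition~\ref{prop:sweep}.

Every edge belongs to exactly one of the performed moves. Let $\mu_a$ be the level at which $a\in A$ is removed. A vertex of $a$ is either deleted at level $\mu_a$ or frozen at price $\mu_a+1$. The new vertices always have price $0$. Summing Lemma~\ref{lem:account} over all performed moves gives
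\[
\sum_{o\in O}\varphi_o^{1/p}\le\sum_{a\in A}\Big(\gamma k(\mu_a+1)^{1/p}+\rho\big(\varphi_a^{1/p}-\mu_a^{1/p}\big)\Big)\le\rho\sum_{a\in A}\big(\varphi_a^{1/p}+1\big).
\]
Finally, $w_o\le\varphi_o^{1/p}+1$ and $\varphi_a^{1/p}\le w_a+1$.
\end{proof}

\subsection{Arbitrary Weights}

We remove the bound on the weights by the standard technique of shifted weight classes.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:gap}]
Contract $v(A\cap O)$, so that we may assume $A\cap O=\emptyset$, and discard the edges of $O$ of weight zero. Let $R\ge3$ be an integer to be chosen, and take $t$ from Proposition~\ref{prop:bounded} with $W_0=R^{R+1}$.

Divide the positive reals into classes $[R^j,R^{j+1})$, $j\in\mathbb Z$, and group the classes into \emph{windows} of $R$ consecutive classes. Discard the edges of $O$ whose weight lies in the first or last class of a window. For one of the $R$ possible groupings, this loses at most $2w(O)/R$. Fix that grouping.

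Consider a window $J=[u,u')$. Let $O_J$ be the remaining edges of $O$ with weight in $J$. Their weights lie in $[Ru,u'/R)$. Let $A_J$ be the edges of $A$ with weight in $J$, and let $H_J$ be those with weight at least $u'$.

Augmenting $v(H_J)$ from $v(O_J)$ gives $O'_J\subseteq O_J$ such that $H_J\cup O'_J$ is feasible and $|O_J\setminus O'_J|\le k|H_J|$. Over all windows, the weight lost in this step is at most
\[
\sum_{a\in A}\ \sum_{J:\,u'\le w_a}\frac{ku'}{R}\le\frac{2k}{R}\,w(A).
\]

Next augment $v(H_J\cup O'_J)$ from $v(A)$. At most $k|O'_J|$ vertices of $v(A)$ are left out, and none of them lies in $v(H_J)$. Let $N_J$ be the edges of $A$ of weight less than $u$ that contain such a vertex. Then $|N_J|\le k|O'_J|$, and $(A\setminus(A_J\cup N_J))\cup O'_J$ is feasible.

Contract the vertices of $A\setminus(A_J\cup N_J)$. In the contracted matroid, both $A_J\cup N_J$ and $O'_J$ are feasible, and every swap between them is a swap for $A$. Proposition~\ref{prop:bounded}, applied after multiplying the weights by $R/u$, gives
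\[
w(O'_J)\le\rho\,w(A_J)+\rho\,w(N_J)+\frac uR\big(2\rho|A_J|+2\rho|N_J|+|O'_J|\big).
\]
We have $u|A_J|\le w(A_J)$ and $u|O'_J|\le w(O'_J)/R$. Also $w(N_J)\le u|N_J|\le k\,w(O'_J)/R$. With $\rho\le k$, we obtain
\[
w(O'_J)\le\Big(\rho+\frac{2k}R\Big)w(A_J)+\frac{4k^2}R\,w(O'_J).
\]
The sets $A_J$ are disjoint. Summing over the windows and adding the two losses gives
\[
\Big(1-\frac{4k^2+2}R\Big)w(O)\le\Big(\rho+\frac{4k}R\Big)w(A).
\]
A sufficiently large $R$, depending only on $k$ and $\e$, proves the bound.
\end{proof}

\subsection{Putting the Pieces Together}

\begin{proof}[Proof of Theorems~\ref{thm:linear} and~\ref{thm:submodular}]
Run Algorithm~1 with the integer $t$ of Theorem~\ref{thm:gap}. Let $A$ be its output and let $O$ be optimal. Order $O\setminus A$ arbitrarily, and define
\[
y_a\triangleq w_A(a)\quad(a\in A),\qquad
y_o\triangleq f\big(o\mid A\cup\{o'\in O\setminus A:o'\text{ precedes }o\}\big)\quad(o\in O\setminus A).
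\]
Let $\hat w_e\triangleq\delta\lfloor(y_e/\delta)^p\rfloor^{1/p}$, so that $y_e-\delta\le\hat w_e\le y_e$.

Take a swap $(S,N)$ of size at most $t$ with $S\subseteq O\setminus A$, and append $S$ in the order just fixed. By submodularity, every edge $e$ of the new list has incremental value at least $y_e$. So $\Pi$ changes by at least $\delta^{-p}\big(\sum_{o\in S}\hat w_o^p-\sum_{a\in N}\hat w_a^p\big)$. This quantity is nonpositive because the algorithm has stopped. Theorem~\ref{thm:gap} therefore applies to $\hat w$. Since $n\delta=\e f_{\max}\le\e f(O)$, it gives
\[
f(O\cup A)-f(A)=y(O\setminus A)\le(\rho+\e)\,y(A\setminus O)+\e f(O).
\]

In general $y(A\setminus O)\le f(A)$ and $f(O)\le f(O\cup A)$, so
\[
(1-\e)f(O)\le(\rho+1+\e)f(A).
\]
If $f$ is linear, then $y=w$. Adding $w(A\cap O)$ to both sides and using $\rho\ge1$ gives
\[
(1-\e)w(O)\le(\rho+\e)w(A).
\]

For $k\ge4$, take $p=2$. Then $\sqrt k\le\frac k2$, and $\sqrt{d-1}/d\le\frac12$ with equality at $d=2$, so $\rho=\frac k2$. For $k=3$, take $p=1.63$. Then
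\[
\rho=\max\big\{3^{63/163},\ \tfrac32,\ 2^{100/163}\big\}=1.52996\ldots<1.53.
\]
Choosing $\e$ small enough and applying Proposition~\ref{prop:time} completes both proofs.
\end{proof}

\section{Tightness of the Locality Gap}\label{sec:tight}

The examples are stars and graphs of large girth, as is usual for set packing \cite{HS89,AH98,Neu24,Thi23}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gap}]
Take a bipartite graph with sides $A$ and $O$ and maximum degree $k$, and identify each node with its set of incident arcs. This is a set packing instance in which $A$ and $O$ are packings. By K\H{o}nig's theorem, the arcs have a proper coloring with $k$ colors. Giving every set a private element of each color that it misses turns it into a $k$-Dimensional Matching instance. Let every member of $A$ have weight $1$.

First take a star with center $a\in A$ and $k$ leaves of weight $k^{-1/p}$. No swap increases the potential, and $w(O)/w(A)=k^{1-1/p}$.

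Next fix $2\le d\le k$. Take a finite graph of girth greater than $t$ in which the nodes of $A$ have degree $k$ and those of $O$ have degree $d$. Such graphs exist \cite{FLSUW95}. Give each $o\in O$ weight $(d-1)^{1/p}$. A nonempty swap $(S,N)$ of size at most $t$ induces a forest with $d|S|$ arcs. Hence $|N|>(d-1)|S|$, and the swap does not increase the potential. Since $d|O|=k|A|$, we have $w(O)/w(A)=k(d-1)^{1/p}/d$.
\end{proof}

\section{Conclusion and Open Questions}

Local search on powers of the weights has the same limiting guarantee for Matroid $k$-Parity as for $k$-Dimensional Matching. For every $k\ge4$, this guarantee equals the classical unweighted ratio $\frac k2$, and monotone submodular objectives cost at most one more.

The case $k=3$ retains a gap between $1.5$ and $1.53$. For weighted $3$-Set Packing, Wang, Yu, and Yu \cite{WYY26}, building on Tong and Xu \cite{TX26}, reach $\frac32+\e$ by following local search with a phase that applies profitable star swaps. Our sweep finds such stars only in contractions of the matroid, and we do not know how to recover their gains in the original one. It would also be valuable to prove Theorem~\ref{thm:gap} with a much smaller $t$; for $3$-Set Packing, swaps of size $4^{O(1/\e)}$ suffice in \cite{WYY26}. Finally, we ask whether the decomposition in Theorem~\ref{thm:block} can always be chosen to be a partition.

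\appendix
\section{Approximation Guarantee Calculations}\label{app:scalar}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
By \eqref{eq:rho}, we have $\gamma\ge k^{-1/p}$ and $\gamma(j+1)\ge j^{1/p}$ for $1\le j\le k-1$.

The left side of the lemma is the $p$-norm of the vector $(x^{1/p},c_1^{1/p},\dots,c_j^{1/p})$. It is therefore convex in the variables $c_i^{1/p}$, while the right side is affine in them. So it suffices to treat the case where every $c_i$ is $0$ or $\mu$. After dropping the zeros, we may assume that all $c_i$ equal $\mu$.

Let $m\triangleq\mu^{1/p}$ and $z\triangleq(kx+\mu)^{1/p}\ge m$. If $j=0$, then $x^{1/p}\le k^{-1/p}z\le\gamma z$, as required. If $j\ge1$, then $x+j\mu=z^p/k+(j-1/k)m^p$, and the triangle inequality gives
\begin{align*}
(x+j\mu)^{1/p}&=\big\|\big(k^{-1/p}z,\ (j-1/k)^{1/p}m\big)\big\|_p\\
&\le\big\|\big(k^{-1/p}m,\ (j-1/k)^{1/p}m\big)\big\|_p+k^{-1/p}(z-m)\\
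&=j^{1/p}m+k^{-1/p}(z-m)\\
&\le\gamma(j+1)m+\gamma(z-m)=\gamma(z+jm).\qedhere
\end{align*}
\end{proof}

\end{document}
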